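\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Detection Boundaries of Running-Mean Projection Monitoring for Object-valued Time Series with Multiple Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Kutta and Shao (2026) monitor an object-valued time series by projecting a kernel CUSUM onto the running mean of the embedded data. After a single change this direction turns toward the change, which gives a worst-case detection boundary of $n^{-1/4}$. We ask what remains of this mechanism when the distribution changes $N$ times. The size of an alternative is the largest kernel distance between the pooled and the historical distribution. Under a second-moment bound on partial sums, the monitor detects every alternative whose size is of larger order than $\min\{N^{1/2}n^{-1/4},n^{-1/8}\}$. The exponent $1/8$ cannot be improved in general. For data in $[0,1]^p$, the exponential kernel and a historical density bounded above and below, the exact boundary of the monitor is $\min\{N^{1/2}n^{-1/4},n^{-(2p+1)/(14p+4)}\}$, with no logarithmic factors. Below it, independent observations can move in stages to a permanently different distribution while the closed-end statistic and the linearly discounted open-end statistic keep their null limits. The least favorable alternatives are approximate Wiener spirals.
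\end{abstract}

\section{Introduction}

Streams of distributions, networks and covariance matrices are often compared only through pairwise distances. In online monitoring, a stable historical sample of size $n$ is followed by new observations, and an alarm should be raised once their distribution departs from the historical one; see Chu et al.\ (1996) and Aue and Kirch (2024). Power is usually studied under one abrupt change. A stream may, however, pass through several intermediate regimes before it settles. For a detector based on the norm of a CUSUM, only the size of the accumulated departure matters. For a detector that learns a projection direction from the same stream, the route matters too, because it steers the direction.

Projections are attractive for object-valued data because they permit self-normalization. Zhang, Zhu and Shao (2026) obtain a pivotal retrospective test by estimating the direction from a split sample. In the sequential setting, Boniece et al.\ (2026) use kernel statistics without projection, whereas Zhang, Kutta and Shao (2026), henceforth ZKS, project onto the running mean of kernel features and obtain a pivotal limit. A fixed direction misses all changes orthogonal to it; see Aston and Kirch (2018) for the effect of the angle on power. ZKS observe that their direction rotates after a change. They deduce consistency against every single change, with local boundary $n^{-1/2}$ if the change is not orthogonal to the historical mean and $n^{-1/4}$ if it is. Their argument uses the fact that, after one change, the running mean moves along a straight line.

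This leads to the question studied here. \emph{Can a distribution change along a route that keeps the rotating direction orthogonal to the CUSUM at all times, and how far can it travel unnoticed?} We know of no earlier analysis of this detector beyond one change.

The answer has four parts. First, a perfectly hidden route must have orthogonal increments, like the Wiener spiral of Kolmogorov (1940). Such a curve has infinite length, whereas a running mean has bounded speed. Theorems~\ref{th_geom} and~\ref{th_power} quantify this conflict and give consistency against arbitrary patterns of change down to size $n^{-1/8}$. Second, approximate spirals exist. Theorem~\ref{th_inv} shows that $N$ stages can hide a permanent change $N^{1/2}$ times larger than one stage can. Third, this gain saturates at a point set by the geometry of the object space. Theorem~\ref{th_cube} finds that point on Euclidean cubes with the exponential kernel; on an interval, the resulting boundary is $n^{-1/6}$. Fourth, on these spaces and for a polynomial range of $N$, no other smooth, nondegenerate function of the running mean avoids the factor $N^{1/2}$ (Theorem~\ref{th_other}). The power enhancement of ZKS does avoid it.

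The proofs use several known tools: the Welch (1974) bound, the L\'evy--Ciesielski expansion (Ciesielski, 1961), and the partial coloring theorem of Lovett and Meka (2015). The idea of keeping the low levels of an expansion and compressing higher levels into ever fewer dimensions comes from the theory of widths (Maiorov, 1975; Kashin, 1977). Here it serves to keep the velocity of a curve compatible with positivity of the underlying distributions.

Section~\ref{sec_closed} treats closed-end monitoring, Section~\ref{sec_open} treats open-end monitoring, and Section~\ref{sec_conc} concludes. All proofs are in the Appendix.

We write $|x|$ for the Euclidean norm. For a signed measure $\nu$, $|\nu|$ is its variation measure and $\|\nu\|_1$ is the total mass of $|\nu|$. Inequalities between measures hold setwise. The letter $C$ denotes constants that may depend on the fixed model ingredients and on the constants in the assumptions, but not on $n$, $N$ or the alternative.

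\section{Closed-End Monitoring: Setup and Theory}\label{sec_closed}

Section~\ref{sec_setup} recalls the statistic. Section~\ref{sec_upper} gives conditions for detection, Section~\ref{sec_lower} shows when they are sharp, and Section~\ref{sec_pe} examines two possible remedies.

\subsection{Problem Setup and Monitoring Statistic}\label{sec_setup}

Let $(\X,d)$ be a separable metric space of negative type. As in ZKS, let $K(x,x')=f\{d(x,x')\}$, where $f$ is the Laplace transform of a finite measure on $[0,\infty)$ that is not concentrated at zero. We normalize $f(0)=1$. Let $\bH$ be the reproducing kernel Hilbert space of $K$. We use the same symbol for a finite signed measure and for its embedding in $\bH$, so that
\[
\li\nu,\nu'\ri=\iint K(x,x')\,d\nu(x)\,d\nu'(x').
\]
Probability measures satisfy $\|R\|\le1$ and $\|R-R'\|\le\sqrt2$.

Fix an integer $T\ge2$. The observation $X_t$ has distribution $P_t$, and $P_1=\dots=P_n=P$ for a fixed $P$. The later $P_t$ are arbitrary and may depend on $n$. A \emph{change} is an index $t$ with $P_{t+1}\ne P_t$. Put $U_k=\sum_{t\le k}\delta_{X_t}$ and $\bar\phi(k)=U_k/k$. The statistic of ZKS is defined by
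\begin{gather*}
C_{k,n}(s)=\frac1{\sqrt n}\Big(U_s-\frac skU_k\Big),\qquad T_{k,n}(s)=\li\bar\phi(k),C_{k,n}(s)\ri,\\
W_n=\frac1{n^2}\sum_{t=1}^n\Big\li\bar\phi(n),U_t-\frac tnU_n\Big\ri^2,\qquad
G_n=\max_{n<s<k\le Tn}\frac{|T_{k,n}(s)|}{\sqrt{W_n}},
\end{gather*}
with $0/0=0$ and $a/0=\infty$ for $a>0$. Critical values are quantiles of its null limit
\[
G=\sup_{1\le r\le\tau\le T}\frac{|B(r)-\frac r\tau B(\tau)|}{[\int_0^1\{B(u)-uB(1)\}^2du]^{1/2}},
\]
where $B$ is a standard Brownian motion. For independent data, the nondegeneracy condition of ZKS reads
\begin{equation}\label{nondeg}
\var\li P,\delta_X\ri>0,\qquad X\sim P.
\end{equation}

Define the pooled distribution and the projected signal by
\[
\bar P(\tau)=\frac1\tau\int_0^\tau P_{\lceil nv\rceil}\,dv,\qquad
\sigma(r,\tau)=\li\bar P(\tau),\bar P(r)-\bar P(\tau)\ri,
\]
and set
\[
D_n=\sup_{1\le\tau\le T}\|\bar P(\tau)-P\|,\qquad S_n=\sup_{1\le r\le\tau\le T}|\sigma(r,\tau)|.
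\]
We call $D_n$ the \emph{size} of the alternative. For one change at time $nr_0$, it equals $(1-r_0/T)\|P_{Tn}-P\|$. Since $\E C_{k,n}(s)=sn^{-1/2}\{\bar P(s/n)-\bar P(k/n)\}$, the CUSUM carries a signal of order $\sqrt nD_n$ before projection and $\sqrt nS_n$ after it. The problem is to find how small $S_n$ can be for a given $D_n$.

\subsection{Omnibus Consistency under Multiple Changes}\label{sec_upper}

The only restriction on serial dependence is the following.

\begin{assumption}\label{as_mom}
There is a constant $\Lambda$ such that $\E\|U_k-\E U_k\|^2\le\Lambda k$ for all $n$ and all $k\le Tn$.
\end{assumption}

This holds for independent data. It also holds for strongly mixing arrays with uniformly summable coefficients, by the covariance inequality of Dehling and Philipp (1982). Stationarity is not needed. The next assumption is used only for the refined rate. It says that the admissible changes are approximately low-dimensional.

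\begin{assumption}\label{as_up}
All $P_t$ belong to a convex class $\cP$. For some $b\ge1$, some $c_0$, and every integer $q\ge1$, there is a subspace $E_q\subset\bH$ of dimension at most $q$ such that
\[
\dist(R-P,E_q)\le\tfrac14\|R-P\|+c_0q^{-b/2}\qquad\text{for all }R\in\cP.
\]
\end{assumption}

\begin{theorem}\label{th_geom}
\begin{enumerate}
\item[(a)] For every alternative, $D_n^2\le8T\sqrt{S_n}$.
\item[(b)] If there are at most $N$ changes, then $D_n^2\le18(N+1)S_n$.
\item[(c)] Under Assumption~\ref{as_up}, $D_n^2\le CS_n^{(2+2b)/(5+2b)}$.
\end{enumerate}
\end{theorem}

Setting $S_n\asymp n^{-1/2}$ suggests the rates
\[
r_n(N)=\min\{N^{1/2}n^{-1/4},\,n^{-1/8}\},\qquad
r_n(N,b)=\min\{N^{1/2}n^{-1/4},\,n^{-(1+b)/(10+4b)}\}.
\]
We allow $N=\infty$, which places no restriction on the number of changes.

\begin{theorem}\label{th_power}
Suppose Assumption~\ref{as_mom} holds, $n\ge2$, and there are at most $N\ge1$ changes. Let $L\ge1$ and $c>0$. If $D_n\ge Lr_n(N)$, then
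\[
\Pr(G_n\le c)\le C(1+c^2)L^{-4}.
\]
If Assumption~\ref{as_up} also holds, the same bound is valid whenever $D_n\ge Lr_n(N,b)$.
\end{theorem}

In particular, suppose $P_t=\Pi(t/n)$ for a fixed path $\Pi$ that is piecewise continuous in $\bH$ and differs from $P$ on a subinterval of $(1,T)$. Then $D_n$ has a positive limit and $G_n\to\infty$ in probability. The omnibus property therefore extends to multiple, transient and gradual changes.

\begin{remark}\label{rem_chi}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\delta_X$, $X\sim P$. Let $\cP=\{R:\chi^2(R,P)\le c_0^2\}$. The map $h\mapsto\int h(x)(\delta_x-P)\,dP(x)$ from $L^2(P)$ to $\bH$ has singular values $\lambda_j^{1/2}$ and sends $dR/dP-1$ to $R-P$. Hence $R-P$ lies within $c_0\lambda_{q+1}^{1/2}$ of the span of the first $q$ eigenvectors. Assumption~\ref{as_up} thus holds if $\lambda_j=O(j^{-b})$. Because $\sum_j\lambda_j\le1$, it always holds with $b=1$. Alternatives with bounded $\chi^2$-divergence are therefore detected down to size $n^{-1/7}$ on every object space.
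\end{remark}

\subsection{Invisible Transitions and the Exact Boundary}\label{sec_lower}

\begin{definition}
An invisible transition of size $\rho_n$ with $N_n$ changes is an array of independent observations with two properties.
\begin{enumerate}
\item[(i)] For all large $n$, there are at most $N_n$ changes, $P_t$ equals one distribution $R_n$ for all $t>2n$, and both $D_n\ge\rho_n$ and $\|R_n-P\|\ge\rho_n$.
\item[(ii)] $G_n\stackrel d\to G$, so the limiting power equals the nominal level.
\end{enumerate}
\end{definition}

\paragraph{How a change can hide.}
Suppose that a curve $x(u)$, $0\le u\le1$, satisfies $\li x(u),x(u')\ri=\min(u,u')$. Suppose it is orthogonal to $P$ and to a direction $\omega$ with $\li P,\omega\ri=1$. Let the pooled distribution follow
\begin{equation}\label{route}
P+\epsilon x(u)-\epsilon^2u\,\omega.
\end{equation}
Between $u$ and $u'>u$, rotation of the direction produces the signal $-\epsilon^2(u'-u)$. The small drift along $\omega$ produces $+\epsilon^2(u'-u)$. These cancel for all pairs $(u,u')$ at once, although the distribution moves by $\epsilon$. A polygonal approximation with $N$ edges leaves a signal of order $\epsilon^2/N$. The difficulty is that the edges must be generated by probability distributions. The next assumption supplies the perturbations needed for this.

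\begin{assumption}\label{as_low}
For some $b\ge1$, some $0<c_1\le c_2$, and every integer $q\ge1$, there are signed measures $\psi_1,\dots,\psi_q$ of total mass zero such that $\sum_i|\psi_i|\le P$ and
\[
c_1q^{-1-b}|a|^2\le\Big\|\sum_{i=1}^qa_i\psi_i\Big\|^2\le c_2q^{-1-b}|a|^2\qquad\text{for all }a\in\R^q.
\]
\end{assumption}

\begin{theorem}\label{th_inv}
\begin{enumerate}
\item[(a)] Suppose \eqref{nondeg} and Assumption~\ref{as_low} hold. If $N_n\ge2$ and $\rho_n=o\{r_n(N_n,b)\}$, there is an invisible transition of size $\rho_n$ with $N_n$ changes. It satisfies $\sup_t\|dP_t/dP-1\|_\infty\to0$.
\item[(b)] Let $\X$ be countably infinite with the discrete metric. There is a fixed $P$ satisfying \eqref{nondeg} that admits an invisible transition of any size $\rho_n=o(n^{-1/8}/\log n)$, with $O(n^{1/4})$ changes.
\end{enumerate}
\end{theorem}

Part (b) shows that the exponent $1/8$ in Theorem~\ref{th_power} cannot be increased. By part (a), $r_n(N,b)$ is the exact boundary whenever \eqref{nondeg} and Assumptions~\ref{as_up} and~\ref{as_low} hold with the same $b$, and $\cP$ contains all distributions with $dR/dP$ uniformly close to one. The next theorem verifies this on Euclidean cubes. There the post-change distributions need no regularity at all and may, for example, be discrete.

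\begin{theorem}\label{th_cube}
Let $\X=[0,1]^p$ with the Euclidean distance and $f(x)=e^{-x}$. Let $P$ have a density bounded away from zero and infinity. Then \eqref{nondeg} and Assumptions~\ref{as_up} and~\ref{as_low} hold with $b=1+1/p$ and with $\cP$ the class of all distributions on $\X$. Consequently, for $N_n\ge2$ and
\[
r_n^*=\min\big\{N_n^{1/2}n^{-1/4},\ n^{-(2p+1)/(14p+4)}\big\},
\]
the following statements hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as_mom}, $G_n\stackrel p\to\infty$ along every sequence of alternatives with at most $N_n$ changes and $D_n/r_n^*\to\infty$.
\item[(b)] For every $\rho_n=o(r_n^*)$, there is an invisible transition of size $\rho_n$ with $N_n$ changes.
\end{enumerate}
\end{theorem}

The case $p=1$ covers the objects $\mathcal N(m,1)$ with the Wasserstein distance and the kernel used in the simulations of ZKS, when $m$ is confined to $[0,1]$. The boundary rises from $n^{-1/4}$ to $n^{-1/6}$ and reaches that value at $N\asymp n^{1/6}$. For instance, there are permanent changes of size $n^{-1/5}$ that are invisible when made in stages, yet are detected with probability tending to one when made in one step at time $n$. For $p=2$ and $p=3$, the saturated exponents are $5/32$ and $7/46$. They tend to $1/7$ as $p\to\infty$, so the exponent in Remark~\ref{rem_chi} cannot be increased either.

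\begin{remark}
The natural construction takes exactly orthogonal edges. It works up to $N\asymp n^{1/(4+2b)}$, which for $p=1$ gives only the size $n^{-3/16}$. Reaching the boundary requires placing $N$ nearly orthogonal edges in about $N^{2/3}$ dimensions. The proof of Theorem~\ref{th_geom}(c) shows that further compression does not help.
\end{remark}

\subsection{Other Directions and Power Enhancement}\label{sec_pe}

One might hope to avoid the loss by choosing a different direction. For $F:\bH\to\bH$, define $T^F_{k,n}$, $W_n^F$ and $G_n^F$ by replacing $\bar\phi(k)$ and $\bar\phi(n)$ with $F\{\bar\phi(k)\}$ and $F\{\bar\phi(n)\}$.

\begin{theorem}\label{th_other}
Suppose Assumption~\ref{as_low} holds. Let $F$ have a Lipschitz Fr\'echet derivative near $P$, and let $\var\li F(P),\delta_X\ri>0$ for $X\sim P$. If $2\le N_n\le n^{1/(4+2b)}$ and $\rho_n=o(N_n^{1/2}n^{-1/4})$, there is a transition of size $\rho_n$ with $N_n$ changes that is invisible for $G_n^F$.
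\end{theorem}

A norm term behaves differently. Following Fan et al.\ (2015), ZKS define $G_n^{\rm PE}$ by adding $\lambda_n[\|C_{k,n}(s)\|^2-s(k-s)/(nk)]_+$ to $|T_{k,n}(s)|$, where $\lambda_n\downarrow0$ is a tuning sequence. Their consistency result for one change extends directly.

\begin{proposition}\label{pr_pe}
Under Assumption~\ref{as_mom}, $G_n^{\rm PE}\stackrel p\to\infty$ whenever $n\lambda_nD_n^2\to\infty$, for any number of changes.
\end{proposition}

The enhancement is thus more valuable than the single-change theory indicates. Up to the factor $\lambda_n^{1/2}$, it improves the worst-case boundary on an interval by $n^{1/3}$ rather than $n^{1/4}$.

\section{Open-End Monitoring}\label{sec_open}

An invisible transition ends at a permanently different distribution, so one might expect a longer horizon to reveal it. Consider the open-end statistic of ZKS with the linear discounting $g(\tau)=\tau$,
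\[
G_{n,g}=\sup_{n<s<k<\infty}\frac nk\,\frac{|T_{k,n}(s)|}{\sqrt{W_n}}.
\]
Its null limit $G_g$ is obtained from $G$ by dividing by $\tau$ inside the supremum and taking $T=\infty$. Since $G_{n,g}\ge G_n/T$, Theorem~\ref{th_power} carries over. So do the negative results.

\begin{theorem}\label{th_open}
The transitions constructed in Theorems~\ref{th_inv} and~\ref{th_cube}, continued indefinitely with distribution $R_n$, satisfy $G_{n,g}\stackrel d\to G_g$. Those in Theorem~\ref{th_other} satisfy $G^F_{n,g}\stackrel d\to G_g$.
\end{theorem}

The reason is that $R_n$ is chosen, up to rounding, as the pooled distribution at time $2n$. The population direction then stops rotating, and later observations add no projected signal.

\section{Conclusion}\label{sec_conc}

The running-mean projection remains consistent under repeated changes, but its sensitivity depends on the route the distribution takes. In the setting of Theorem~\ref{th_cube}, the worst-case boundary grows like $N^{1/2}$ and then saturates at an exponent determined by the dimension. These are boundaries of a particular detector and not limits of the testing problem, as Proposition~\ref{pr_pe} shows. They support using the power-enhanced statistic when changes may arrive in stages.

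We have not optimized constants or carried out a numerical study. It remains open to find the boundary when the path is required to be smooth in time, and for statistics that give extra weight to recent split points.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aston, J. A. D. and C. Kirch (2018). High dimensional efficiency with applications to change point tests. \emph{Electron. J. Stat.} 12, 1901--1947.

Aue, A. and C. Kirch (2024). The state of cumulative sum sequential changepoint testing 70 years after Page. \emph{Biometrika} 111, 367--391.

Boniece, B. C., L. Horv\'ath and L. Trapani (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. \emph{Proc. Amer. Math. Soc.} 11, 107--111.

Chu, C.-S. J., M. Stinchcombe and H. White (1996). Monitoring structural change. \emph{Econometrica} 64, 1045--1065.

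Ciesielski, Z. (1961). H\"older conditions for realizations of Gaussian processes. \emph{Trans. Amer. Math. Soc.} 99, 403--413.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11, 317--333.

Kolmogorov, A. N. (1940). Wienersche Spiralen und einige andere interessante Kurven im Hilbertschen Raum. \emph{Dokl. Akad. Nauk SSSR} 26, 115--118.

Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 1573--1582.

Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.

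Maiorov, V. E. (1975). Discretization of the problem of diameters. \emph{Uspekhi Mat. Nauk} 30(6), 179--180.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 397--399.

Zhang, Y., T. Kutta and X. Shao (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.

Zhang, Y., C. Zhu and X. Shao (2026). Change-point detection for object-valued time series. arXiv:2606.00858.

\endgroup

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th_geom}}

Write $D=D_n$ and $S=S_n$, and assume $D>0$. Note that $S\le1$, because inner products of probability measures lie in $[0,1]$. For $1\le r\le r'\le\tau\le\tau'\le T$,
\[
\li\bar P(\tau)-\bar P(\tau'),\bar P(r)-\bar P(r')\ri
=\sigma(r,\tau)-\sigma(r',\tau)-\sigma(r,\tau')+\sigma(r',\tau').
\]
Hence increments of $\bar P$ over nonoverlapping intervals have inner product at most $4S$ in absolute value. For adjacent intervals the bound is $3S$, since $\sigma(\tau,\tau)=0$. Split $[1,\tau]$ into $k$ consecutive intervals with increments $\Delta_1,\dots,\Delta_k$. Applying the adjacent bound to $\Delta_j$ and $\sum_{i<j}\Delta_i$ gives
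\begin{equation}\label{pyth}
\|\bar P(\tau)-P\|^2\le\sum_{j=1}^k\|\Delta_j\|^2+6(k-1)S.
\end{equation}
If $R$ is the average of $P_{\lceil nv\rceil}$ over $v\in[r,\tau]$, then
\begin{equation}\label{incr}
\bar P(\tau)-\bar P(r)=\frac{\tau-r}\tau\{R-\bar P(r)\}.
\end{equation}
In particular, $\bar P$ is $\sqrt2$-Lipschitz on $[1,T]$.

(a) Equal intervals in \eqref{pyth} give $D^2\le2T^2/k+6(k-1)S$ for every $k$. This forces $S>0$, and $k=\lceil T/\sqrt S\rceil$ proves the claim.

(b) By \eqref{incr}, $\bar P$ traverses a line segment on any interval without a change. If the increment is $\Delta$, the interval can be split into two with increments $\Delta/2$. Thus $\|\Delta\|^2/4\le3S$. Now use \eqref{pyth} with $k\le N+1$.

(c) It suffices to prove that, for every integer $q\ge1$,
\begin{equation}\label{key}
D^2\le C\big(q^{-1-b}+q^{3/2}S\big),
\end{equation}
and then to take $q=\lceil S^{-2/(5+2b)}\rceil$. Put $k=(32T)^2q$ and $h=D^2/(16k)$. If $S>h$, then \eqref{key} holds, so assume $S\le h$.

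Let $\tau_0=1$, and let $\tau_j$ be the first $\tau>\tau_{j-1}$ with $\|\bar P(\tau)-\bar P(\tau_{j-1})\|^2=h$. The times $\tau_1,\dots,\tau_{2k}$ all exist in $[1,T]$. Otherwise every $[1,\tau]$ could be split into at most $2k$ intervals with squared increments at most $h$, and \eqref{pyth} would give $D^2\le14kh<D^2$. Among these $2k$ intervals, choose $k$ of length at most $T/k$, and call their increments $\Delta_1,\dots,\Delta_k$.

By \eqref{incr} and convexity of $\cP$, each $\Delta_j$ lies within $TD/k$ of a vector $a(R-P)$ with $R\in\cP$ and $0\le a\le T/k$. Assumption~\ref{as_up} yields
\[
\dist(\Delta_j,E_q)\le\frac{\sqrt h}4+\frac{2TD}k+\frac{Tc_0q^{-b/2}}k.
\]
The second term equals $8T\sqrt{h/k}\le\sqrt h/4$. If the third term exceeds $\sqrt h/4$, then $D^2=16kh\le Cq^{-1-b}$, and \eqref{key} holds. Otherwise the orthogonal projection $\pi$ onto $E_q$ satisfies $\|\pi\Delta_j\|^2\ge7h/16$ for every $j$.

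We finish with the argument behind the Welch bound. The Gram matrix of the $\Delta_j$ is $hI+\Gamma$, where all entries of $\Gamma$ are at most $4S$ in absolute value. The Frobenius norm of $\Gamma$ is therefore at most $4kS$. The sum $\sum_j\|\pi\Delta_j\|^2$ is at most the sum of the $q$ largest eigenvalues of the Gram matrix. Hence
\[
\tfrac7{16}kh\le qh+4kS\sqrt q.
\]
As $q\le k/16$, we obtain $h\le11S\sqrt q$, and so $D^2\le Cq^{3/2}S$. \qed

\subsection{Proofs of Theorem~\ref{th_power} and Proposition~\ref{pr_pe}}

Let $\xi_k=U_k-\E U_k$. Since $\sigma$ is Lipschitz, there are nonrandom $n<s<k\le Tn$ with $|\sigma(s/n,k/n)|\ge S_n-C/n$. We have $T_{k,n}(s)=sn^{-1/2}\li\bar\phi(k),\bar\phi(s)-\bar\phi(k)\ri$, and all averages have norm at most one. Therefore
\[
\Big|T_{k,n}(s)-\frac s{\sqrt n}\sigma(s/n,k/n)\Big|\le Z:=\frac{\|\xi_s\|+3\|\xi_k\|}{\sqrt n}.
\]
Assumption~\ref{as_mom} gives $\E Z^2\le C$. It also gives $\E W_n\le4\Lambda$, because $U_t-(t/n)U_n=\xi_t-(t/n)\xi_n$ for $t\le n$. On the event $G_n\le c$, we have $\sqrt nS_n\le C+Z+c\sqrt{W_n}$. By Markov's inequality,
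\[
\Pr(G_n\le c)\le\frac{C(1+c^2)}{nS_n^2}.
\]
Under either hypothesis of Theorem~\ref{th_power}, the relevant part of Theorem~\ref{th_geom} gives $\sqrt nS_n\ge L^2/C$. This proves Theorem~\ref{th_power}.

For the proposition, take $s=n+1$ and an admissible $k$ with $k/n$ within $2/n$ of a point attaining $D_n$. Then $\|C_{k,n}(s)\|\ge\sqrt nD_n-O_p(1)$. Also $s(k-s)/(nk)\le T$, $W_n=O_p(1)$ and $nD_n^2\to\infty$. The claim follows. \qed

\subsection{From Paths to Alternatives}

An \emph{$M$-path} is a continuous map $y$ from $[0,1]$ to signed measures of total mass zero, with $y(0)=0$, that is affine on each interval $[(j-1)/M,j/M]$. Bounds on its derivative $y'$ refer to the interiors of these intervals.

\begin{lemma}\label{lem_transfer}
Let $F$ be Lipschitz near $P$, with $\var\li F(P),\delta_X\ri>0$ for $X\sim P$. For each large $n$, let $y$ be an $M$-path with $M\le n^{1/4}$. Suppose $y'\ge-\gamma_nP$ with $\gamma_n\to0$, and
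\begin{equation}\label{small}
\sup_{0\le u\le u'\le1}|\li F\{P+y(u')\},y(u)-y(u')\ri|=o(n^{-1/2}).
\end{equation}
Then there is an independent array with at most $M+1$ changes such that
\[
P_t=P+y(1)\ \text{ for }t>2n,\qquad D_n\ge\|y(1)\|-O(n^{-3/4}),
\]
and such that $G_n^F\stackrel d\to G$ and $G^F_{n,g}\stackrel d\to G_g$. If $|y'|\le\gamma_nP$, then also $|P_t-P|\le2\gamma_nP$.
\end{lemma}

\begin{proof}
For $\tau\ge1$, let $u=u(\tau)=\min\{2-2/\tau,1\}$. Define
\[
\Pi(\tau)=\frac d{d\tau}\big[\tau\{P+y(u(\tau))\}\big]=
\begin{cases}P+y(u)+(2-u)y'(u),&1<\tau<2,\\ P+y(1),&\tau>2,\end{cases}
\]
and $\Pi(\tau)=P$ for $\tau\le1$. The first expression is constant wherever $y$ is affine. So $\Pi$ is a step function with at most $M+1$ jumps, and we take it left-continuous. Each $\Pi(\tau)$ has mass one and satisfies $\Pi(\tau)\ge(1-2\gamma_n)P$. For large $n$ it is therefore a probability measure with $\|\Pi(\tau)-P\|_1\le4\gamma_n$. The last assertion of the lemma follows from the same formula.

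Take independent $X_t\sim P_t=\Pi(t/n)$. At most $M+1$ grid intervals contain a jump, so
\[
\sup_{k\ge n}\|\bar P(k/n)-P-y(u(k/n))\|\le\sqrt2(M+1)/n=O(n^{-3/4}).
\]
This gives the bound on $D_n$. Together with \eqref{small}, it also gives
\begin{equation}\label{small2}
\sup_{n\le s\le k}|\li F\{\bar P(k/n)\},\bar P(s/n)-\bar P(k/n)\ri|=o(n^{-1/2}).
\end{equation}

The submartingale $\|\xi_k\|^2$ has increments with mean at most one. The H\'ajek--R\'enyi inequality in the form of Chow (1960) gives
\begin{equation}\label{HR}
\Pr\Big(\sup_{k\ge m}\|\xi_k\|/k>z\Big)\le\frac2{mz^2}.
\end{equation}
Thus $\zeta_n=\sqrt n\sup_{k\ge n}\|\xi_k\|/k=O_p(1)$. Write
\[
\frac nkT^F_{k,n}(s)=\frac sk\sqrt n\,\big\li F\{\bar\phi(k)\},\bar P(s/n)-\bar P(k/n)\big\ri
+\frac sk\sqrt n\,\Big\li F\{\bar\phi(k)\},\frac{\xi_s}s-\frac{\xi_k}k\Big\ri.
\]
In the first term, replacing $\bar\phi(k)$ by $\bar P(k/n)$ costs $O_p(\zeta_n\gamma_n)$. That term is therefore $o_p(1)$ by \eqref{small2}. In the second term, replacing $\bar\phi(k)$ by $P$ costs $O_p\{\zeta_n(\gamma_n+\zeta_nn^{-1/2})\}$. With $H_k=\li F(P),\xi_k\ri$, we obtain, uniformly in $n<s<k<\infty$,
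\[
\frac nkT^F_{k,n}(s)=\frac nk\cdot\frac{H_s-(s/k)H_k}{\sqrt n}+o_p(1).
\]
Doob's inequality gives $\max_{t\le n}\|\xi_t\|=O_p(\sqrt n)$, so likewise $W_n^F=n^{-2}\sum_{t\le n}\{H_t-(t/n)H_n\}^2+o_p(1)$.

The summands of $H_k$ are independent, centered and uniformly bounded. Their variances converge uniformly to $\var\li F(P),\delta_X\ri>0$, since $\sup_t\|P_t-P\|_1\to0$. The functional central limit theorem and continuous mapping give $G_n^F\stackrel d\to G$. They also give convergence of the open-end statistic restricted to $k\le Ln$, for each fixed integer $L$. For the remaining times, Doob's inequality and \eqref{HR} give
\[
\sup_{k\ge Ln}\max_{s\le k}\frac{\sqrt n|H_s|}k
\le\max_{s\le Ln}\frac{\sqrt n|H_s|}{Ln}+\sup_{s\ge Ln}\frac{\sqrt n|H_s|}s=O_p(L^{-1/2}),
\]
uniformly in $n$. The restricted Brownian suprema increase to $G_g$ as $L\to\infty$, which completes the proof.
\end{proof}

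\subsection{Approximate Wiener Spirals}

We use the following form of the main partial coloring lemma of Lovett and Meka (2015).

\begin{quote}
Let $z_1,\dots,z_m\in\R^q$ and $t_1,\dots,t_m\ge0$ satisfy $\sum_j\exp(-t_j^2/16)\le q/16$. Then there is $a\in[-1,1]^q$ with $|a^\top z_j|\le t_j|z_j|$ for all $j$, and with $|a_i|\ge1/2$ for at least $q/2$ indices $i$.
\end{quote}

\begin{lemma}\label{lem_vec}
Suppose Assumption~\ref{as_low} holds. Let $q\ge32$ and $\ell\ge1$ be integers, and let $E\subset\bH$ be a subspace with $\dim E\le q/32$. There are unit vectors $v_1,\dots,v_\ell$ in the span of $\psi_1,\dots,\psi_q$, orthogonal to $E$, such that
\[
|v_j|\le Cq^{b/2}P,\qquad|\li v_i,v_j\ri|\le C\sqrt{\frac{[\log(32\ell/q)]_+}q}\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
We choose the vectors one at a time. For $v\in\bH$, let $z(v)=(\li\psi_i,v\ri)_{i\le q}$. By Assumption~\ref{as_low}, $|z(v)|^2\le c_2q^{-1-b}\|v\|^2$. Apply the partial coloring lemma with two families of constraints. For $v$ in a basis of $E$, use $z(v)$ with threshold $0$. For each previously chosen $v_i$, use $z(v_i)$ with threshold $t=4[\log(32\ell/q)]_+^{1/2}$. Each family contributes at most $q/32$ to the sum in the hypothesis.

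The resulting $w=\sum_ia_i\psi_i$ is orthogonal to $E$ and satisfies $|w|\le P$. Since $|a|^2\ge q/8$, we have $\|w\|^2\ge c_1q^{-b}/8$. Also $|\li w,v_i\ri|\le tc_2^{1/2}q^{-(1+b)/2}$. Take $w/\|w\|$ as the next vector.
\end{proof}

\begin{lemma}\label{lem_spiral}
Suppose Assumption~\ref{as_low} holds, and let $\omega\in\bH$. For every $M=2^J$, $J\ge0$, there is an $M$-path $x$, orthogonal to $P$ and $\omega$, such that $\|x(1)\|=1$,
\[
\sup_{u,u'}|\li x(u),x(u')\ri-\min(u,u')|\le C/M,\qquad|x'|\le CM^{(1+b)/3}P.
\]
\end{lemma}

\begin{proof}
The Schauder system consists of the function $u\mapsto u$ and, for each level $l\ge0$, of $2^l$ tents. The tents of level $l$ have nonoverlapping supports, height $2^{-l/2-1}$ and slopes $\pm2^{l/2}$. Parseval's identity for the Haar basis gives $\sum_ee(u)e(u')=\min(u,u')$.

Keep the linear function and the levels $l<J$. Let $J_0=\lceil2J/3\rceil$, and divide the retained functions into groups. Group $0$ contains the linear function and the levels $l<J_0$. For $i\ge1$, group $i$ contains the retained levels with $J_0+4(i-1)\le l<J_0+4i$. Group $i$ has at most $2^{J_0+4i}$ members. Assign it the dimension
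\[
q_i=2^{14+J_0-6i}.
\]
If group $i\ge1$ is nonempty, then $4(i-1)<J-J_0\le J_0/2$. Hence every $q_i$ that occurs is an integer, and $q_i\ge256$.

Treat the groups in decreasing order of $i$. For group $i$, apply Lemma~\ref{lem_vec} with $q=q_i$, and with $E$ spanned by $P$, $\omega$ and the vectors of the groups already treated. This is allowed, because
\[
\dim E\le2+\sum_{i'>i}q_{i'}\le2+q_i/63\le q_i/32.
\]
We obtain a unit vector $v_e$ for each retained function $e$. Different groups are orthogonal. Distinct vectors in group $i$ have inner product at most $C\sqrt{i/q_i}$ in absolute value; in particular, group $0$ is orthonormal.

Put $x(u)=\sum_ee(u)v_e$. This is an $M$-path orthogonal to $P$ and $\omega$. All tents vanish at $1$, so $\|x(1)\|=1$. In group $i\ge1$ we have $\sum_e|e(u)|\le C2^{-J_0/2}4^{-i}$. Bounding the omitted levels and the off-diagonal terms separately,
\[
|\li x(u),x(u')\ri-\min(u,u')|
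\le\sum_{l\ge J}2^{-l-2}+C\sum_{i\ge1}2^{-J_0}16^{-i}\cdot\sqrt i\,2^{-J_0/2}8^i\le\frac CM.
\]
In every group $i\ge0$ we have $\sum_e|e'(u)|\le C2^{J_0/2}4^i$ and $|v_e|\le C2^{bJ_0/2}8^{-bi}P$. Since $b\ge1$, summing over $i$ gives $|x'|\le C2^{(1+b)J_0/2}P\le CM^{(1+b)/3}P$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th_inv}, \ref{th_other} and~\ref{th_open}}

Throughout, let $\epsilon=2\max(\rho_n,n^{-1/2})$. In each case we construct a path with $\|y(1)\|\ge\epsilon$ that satisfies the hypotheses of Lemma~\ref{lem_transfer}. That lemma then gives both the closed-end and the open-end conclusions.

\paragraph{Theorem~\ref{th_inv}(a).}
Here $F$ is the identity. Let $h(z)=\li P,\delta_z\ri$ and $d\omega=(h-\E_Ph)\,dP/\var_P(h)$. Then $\omega$ has mass zero, $|\omega|\le CP$, and $\li P,\omega\ri=1$. Let $M$ be the largest power of two not exceeding $\min\{N_n-1,n^{3/(10+4b)}\}$. Then $M\le n^{1/4}$ and $\epsilon=o(M^{1/2}n^{-1/4})$.

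Take $x$ from Lemma~\ref{lem_spiral} and set $y(u)=\epsilon x(u)-\epsilon^2u\omega$, as in \eqref{route}. By orthogonality, $\|y(1)\|\ge\epsilon$. For $u\le u'$,
\begin{align}
\li P+y(u'),y(u)-y(u')\ri
&=\epsilon^2(u'-u)+\epsilon^2\li x(u'),x(u)-x(u')\ri+O(\epsilon^4)\nonumber\\
&=O(\epsilon^2/M+\epsilon^4),\label{cancel}
\end{align}
which is $o(n^{-1/2})$. Moreover, $|y'|\le C(\epsilon M^{(1+b)/3}+\epsilon^2)P$, and
\[
\epsilon M^{(1+b)/3}=o\big(n^{-1/4}M^{(5+2b)/6}\big)=o(1).
\]
Lemma~\ref{lem_transfer} applies.

\paragraph{Theorem~\ref{th_inv}(b).}
Let $\beta=1-f(1)>0$. If $\nu$ has mass zero, then $\li\nu,\nu'\ri=\beta\sum_z\nu(z)\nu'(z)$. Partition $\X$ into a pair $\{a,a'\}$ and blocks $B_l$ of size $2^l$, $l\ge1$. Let $P$ be uniform on each block, with $P(B_l)$ proportional to $l^{-2}$, and let $P(a)>P(a')>0$. Then \eqref{nondeg} holds. Let $\omega$ be the multiple of $\delta_a-\delta_{a'}$ with $\li P,\omega\ri=1$. Let $w$ be the difference of the two point masses on $B_1$, divided by $\sqrt2$.

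Choose $M=2^l\asymp n^{1/4}/\log^2n$ with $l\ge2$, and write $B_l=\{z_1,\dots,z_M\}$. The measures
\[
v_j=\beta^{-1/2}\Big(\delta_{z_j}-\frac1M\sum_{i=1}^M\delta_{z_i}+M^{-1/2}w\Big)
\]
have mass zero, are orthonormal, are orthogonal to $P$ and $\omega$, and satisfy $v_j\ge-Cl^2P$. Let $x$ be the $M$-path with increments $M^{-1/2}v_j$. Then $\|x(1)\|=1$ and $\li x(u),x(u')\ri=\min(u,u')+O(1/M)$. Define $y$ as in part (a). Since $\epsilon=o(n^{-1/8}/\log n)$, the bound \eqref{cancel} is again $o(n^{-1/2})$. Also $y'\ge-C(\epsilon M^{1/2}l^2+\epsilon^2)P$, and the coefficient tends to zero. Lemma~\ref{lem_transfer} applies.

\paragraph{Theorem~\ref{th_other}.}
Define $\omega$ as in the proof of Theorem~\ref{th_inv}(a), but with $h(z)=\li F(P),\delta_z\ri$, so that $\li F(P),\omega\ri=1$. Let $A$ be the derivative of $F$ at $P$, and let $M=N_n-1\le n^{1/6}$. Apply Lemma~\ref{lem_vec} repeatedly, with $\ell=1$ and $q=128M$. This gives unit vectors $v_1,\dots,v_M$ with $|v_j|\le CM^{b/2}P$, where $v_j$ is orthogonal to $F(P)$, to $\omega$, and to $v_i$, $Av_i$ and $A^*v_i$ for all $i<j$.

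Let $a_j(u)=\min\{1,[Mu-j+1]_+\}$, and define
\[
x(u)=\frac1{\sqrt M}\sum_ja_j(u)v_j,\qquad\theta(u)=\frac1M\sum_ja_j(u)\li Av_j,v_j\ri,\qquad y=\epsilon x-\epsilon^2\theta\omega.
\]
Then $\|y(1)\|\ge\epsilon$. For $u\le u'$, all but at most one of the numbers $a_j(u')$ equal $0$ or $1$, and $a_j(u')=0$ implies $a_j(u)=0$. Hence
\[
\li Ax(u'),x(u)-x(u')\ri=\theta(u)-\theta(u')+O(1/M).
\]
Since $F(P+y)=F(P)+\epsilon Ax+O(\epsilon^2)$, the terms in $\theta$ cancel and the left side of \eqref{small} is $O(\epsilon^2/M+\epsilon^3)$. This is $o(n^{-1/2})$, because $\epsilon=o(M^{1/2}n^{-1/4})=o(n^{-1/6})$. Finally, $|y'|\le C(\epsilon M^{(1+b)/2}+\epsilon^2)P$, and $\epsilon M^{(1+b)/2}=o(n^{-1/4}M^{1+b/2})=o(1)$. Lemma~\ref{lem_transfer} applies. \qed

\subsection{Proof of Theorem~\ref{th_cube}}

By Theorems~\ref{th_power} and~\ref{th_inv}(a), it suffices to verify \eqref{nondeg} and the two assumptions.

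The function $x\mapsto\int e^{-|x-z|}dP(z)$ is continuous. Its partial derivative in $x_1$ at the origin is $\int(z_1/|z|)e^{-|z|}dP(z)>0$. As $P$ has full support, \eqref{nondeg} follows.

\paragraph{Almost orthogonality of cells.}
Partition the cube into cubic cells of side $h$, where $1/h$ is an integer. For each cell $I$, let $\nu_I$ be a signed measure on $I$ that annihilates all polynomials of degree at most $p+1$. Then
\begin{equation}\label{cells}
|\li\nu_I,\nu_{I'}\ri|\le Ch\,\{1+\dist(I,I')/h\}^{-p-1}\|\nu_I\|_1\|\nu_{I'}\|_1.
\end{equation}
If $\dist(I,I')<h$, this holds because $K$ is Lipschitz and $\nu_I$ has mass zero. Otherwise, expand $K(\cdot,z)$ on $I$ to degree $p+1$. The derivatives of order $p+2$ of $e^{-|x|}$ are $O(|x|^{-p-1})$ for $0<|x|\le\sqrt p$, which gives \eqref{cells}. The weights in \eqref{cells} are summable over the $p$-dimensional lattice. Therefore
\begin{equation}\label{schur}
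\Big\|\sum_I\nu_I\Big\|^2\le Ch\sum_I\|\nu_I\|_1^2.
\end{equation}

\paragraph{Assumption~\ref{as_low}.}
Fix a nonzero polynomial $\varphi$ on $[0,1]^p$ that is orthogonal in $L^2$ to all polynomials of degree at most $p+1$. Scale it so that $|\varphi|$ is below the lower bound of the density of $P$. Let $\psi_I$ have density $\varphi\{(x-x_I)/h\}$ on the cell $I$ with lower corner $x_I$. Then $\sum_I|\psi_I|\le P$, and
\[
\|\psi_I\|^2=h^{2p+1}\{c_\varphi+O(h)\},\qquad c_\varphi=-\iint|x-z|\varphi(x)\varphi(z)\,dx\,dz.
\]
Here $c_\varphi>0$, because Euclidean space has strong negative type (Lyons, 2013).

Given $q$, take $1/h=\kappa\lceil q^{1/p}\rceil$ for a fixed large integer $\kappa$. Select $q$ cells whose lattice coordinates are all multiples of $\kappa$. By \eqref{cells}, the absolute off-diagonal row sums of their Gram matrix are at most $C\kappa^{-p-1}h^{2p+1}$. For large $\kappa$, all its eigenvalues therefore lie between $c_\varphi h^{2p+1}/2$ and $2c_\varphi h^{2p+1}$. Since $h^{2p+1}\asymp q^{-2-1/p}$, Assumption~\ref{as_low} holds with $b=1+1/p$.

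\paragraph{Assumption~\ref{as_up}.}
Let $R$ be any distribution on the cube, and let $\nu=R-P$. We first use positivity of $R$ to show that
\begin{equation}\label{coll}
r\,(R\otimes R)\{|x-z|\le r\}\le C\big(\|\nu\|^2+r^{p+1}\big),\qquad0<r\le1.
\end{equation}
Let $Q_t(\nu)=\iint e^{-|x-z|^2/(4t)}d\nu(x)\,d\nu(z)$, which is a nonnegative quadratic form. The identity $e^{-a}=\int_0^\infty e^{-a^2/(4t)}(\pi t)^{-1/2}e^{-t}dt$, $a\ge0$, gives
\[
\|\nu\|^2=\int_0^\infty Q_t(\nu)(\pi t)^{-1/2}e^{-t}dt.
\]
For $r^2\le t\le2r^2$, the bounded density of $P$ yields
\[
e^{-1/4}(R\otimes R)\{|x-z|\le r\}\le Q_t(R)\le2Q_t(\nu)+2Q_t(P)\le2Q_t(\nu)+Cr^p.
\]
The weight $(\pi t)^{-1/2}e^{-t}$ has mass of exact order $r$ on $[r^2,2r^2]$. Integrating against it proves \eqref{coll}.

Let $E$ be the space of signed measures whose density is a polynomial of degree at most $p+1$ on each cell. Its dimension is at most $Ch^{-p}$. On each cell $I$, subtract from $\nu$ the polynomial density with the same moments up to degree $p+1$. By scaling, the remainder $\nu_I$ satisfies $\|\nu_I\|_1\le C\{R(I)+P(I)\}$. Then \eqref{schur} gives
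\[
\dist(\nu,E)^2\le Ch\sum_IR(I)^2+Ch^{p+1}.
\]
If $\sqrt p\le\kappa\le1/h$, then $\sum_IR(I)^2\le(R\otimes R)\{|x-z|\le\kappa h\}$. Applying \eqref{coll} with $r=\kappa h$,
\[
\dist(\nu,E)^2\le\frac C\kappa\|\nu\|^2+C\kappa^ph^{p+1},
\]
where $C$ does not depend on $\kappa$, $h$ or $R$. Fix $\kappa\ge\sqrt p$ with $C/\kappa\le1/16$. For large $q$, choose $h\asymp q^{-1/p}$ with $\dim E\le q$. This gives Assumption~\ref{as_up} with $b=1+1/p$. For the finitely many remaining $q$, take $E_q=\{0\}$ and enlarge $c_0$, using $\|\nu\|\le\sqrt2$. \qed

\end{document}
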